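\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mobs}{m_{\mathrm{obs}}}
\newcommand{\msat}{m_{\mathrm{sat}}}

\title{Measurement Rows as Test States: A Short Proof of the Sharp Sample Bound for Minimax State Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Baranowski's sample bound for state reconstruction under bounded measurement noise. The bound concerns an observable scalar-output linear time-varying system with $n$ states and continuous coefficients. At a fixed reconstruction time, at most $n^2$ output samples achieve the same minimax $\ell_\infty$ error as the whole observation window, and for each $n\ge2$ some real-analytic system needs that many. We obtain the upper bound by applying Helly's theorem to the facets of the unit cube. For sharpness we choose $n^2$ measurement rows so that each row, taken as a state, shows that it cannot be omitted. The verification consists of two inner products. It tolerates small uniform perturbations, so the extremal system can be given polynomial coefficients.
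\end{abstract}

\noindent\textbf{Keywords:} minimax estimation; sampling schedules; time-varying systems; Helly's theorem.

\section{Introduction}
\label{sec:introduction}

An estimator that works from a few stored output values discards most of the measured signal. Without noise this costs nothing, provided the stored values determine the state. With noise the discarded part may have been useful, and one would like to know how many values must be kept to lose no accuracy.

Noise-free recovery from finitely many samples goes back to Gilchrist \cite{gilchrist}. The choice of sampling times under bounded errors was considered by Belforte, Bona, and Frediani \cite{belforte} and by Micchelli \cite{micchelli}. Baranowski \cite{baranowski} recently compared the number $\mobs$ of samples that determine the state with the number $\msat$ that match the worst-case $\ell_\infty$ accuracy of a whole observation window. For observable scalar-output linear time-varying (LTV) systems with $n$ states and continuous coefficients, he proved that at each fixed reconstruction time
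\begin{equation}
    n=\mobs\le\msat\le n^2,
    \label{eq:intro}
\end{equation}
and that for each $n\ge2$ some real-analytic system has $\msat=n^2$.

His proof, the only earlier one known to us, works with the symmetric convex hull of the measurement rows. Accuracy is first translated into the inclusion of a cross-polytope in that hull. The upper bound then comes from Carath\'eodory's theorem within exposed faces; a similar count occurs in work on the quantitative Steinitz theorem \cite{ivanov}. For sharpness, he places a small simplex around each coordinate vector and shows that these simplices are exposed faces. He then builds a rational curve that meets the faces at their vertices and nowhere else, and uses barycentric representations to force every vertex into the schedule.

This note proves \eqref{eq:intro} and its sharpness directly from the definition of accuracy, without introducing the hull. The upper bound uses Helly's theorem to reduce a uniform minimization problem to finitely many points. That device is classical in Chebyshev approximation; see Rademacher and Schoenberg \cite{rademacher}, and also \cite{karlin,levin}.

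The main simplification is in the sharpness proof. We retain Baranowski's simplices and his realization with $A\equiv0$, but take the simplices regular. Each vertex, regarded as a state, then produces a reading of modulus less than one from every other vertex. This gives a fixed loss whenever a vertex is omitted. Such a loss survives uniform approximation, a principle that \cite[Corollary~2]{baranowski} uses for a different purpose, namely to add damping to a three-state example. Here it allows us to approximate a polygonal path by a polynomial, with no interpolation or contact conditions to check.

Section~\ref{sec:problem} sets out the definitions. Section~\ref{sec:bound} states the theorem and explains the argument, and Section~\ref{sec:discussion} comments on its scope. The complete proof is in Appendix~\ref{app:proof}.

\section{Problem formulation}
\label{sec:problem}

\subsection{System and measurements}

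The setting is that of \cite{baranowski}. The plant is
\begin{equation}
    \dot x(s)=A(s)x(s)+B(s)u(s),\qquad y(s)=C(s)x(s)+\nu(s),
    \label{eq:system}
\end{equation}
with state in $\R^n$, scalar output, known continuous coefficients, known input, and noise $|\nu(s)|\le\delta$. Fix a time $t$ and a window length $T>0$, and let $\Phi$ be the transition matrix. Once the effect of the input has been subtracted, the output at delay $s$ equals $h(s)x(t)+\nu(t-s)$, where
\begin{equation}
    h(s):=C(t-s)\Phi(t-s,t),\qquad 0\le s\le T.
\end{equation}
The continuous row-valued function $h$ is the \emph{information curve}. The system is \emph{observable} on the window if the values of $h$ span $\R^n$.

\subsection{The optimal worst-case error}

A \emph{schedule} is a tuple of delays $\tau=(\tau_1,\ldots,\tau_m)\in[0,T]^m$. The \emph{margins} of a schedule and of the whole window are
\begin{equation}
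    \mu(\tau):=\min_{\|x\|_\infty=1}\ \max_{1\le i\le m}|h(\tau_i)x|,
    \qquad
    \mu_c:=\min_{\|x\|_\infty=1}\ \max_{0\le s\le T}|h(s)x|.
    \label{eq:margins}
\end{equation}
Clearly $\mu(\tau)\le\mu_c$, and a margin is positive exactly when the rows involved span $\R^n$.

The margins have a standard interpretation: data with margin $\mu>0$ have minimax $\ell_\infty$ error $\delta/\mu$. Indeed, two states consistent with the same data are within $2\delta/\mu$ of each other, so estimating each coordinate by the midpoint of its consistent range achieves this error. Conversely, if $x$ attains the minimum defining $\mu$, both states $\pm\delta x/\mu$ are consistent with zero data.

\subsection{The two measurement counts}

Let $\mobs(t,T)$ be the least length of a schedule whose rows $h(\tau_i)$ span $\R^n$. Let $\msat(t,T)$ be the least length of a \emph{saturating} schedule, meaning one with $\mu(\tau)=\mu_c$. Repeated delays can always be deleted, so both numbers count distinct sampling times.

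\section{The sharp quadratic bound}
\label{sec:bound}

The following is \cite[Theorem~1]{baranowski}, with the small addition that the extremal system has polynomial coefficients.

\begin{theorem}[Baranowski's sample bound]
\label{thm:main}
Fix $t$ and $T>0$. If the scalar-output system \eqref{eq:system} has $n$ states and continuous coefficients and is observable on $[t-T,t]$, then
\begin{equation}
    \boxed{n=\mobs(t,T)\le\msat(t,T)\le n^2.}
    \label{eq:upper}
\end{equation}
For each $n\ge2$ there is such a system with real-analytic coefficients, in fact with $A\equiv0$ and polynomial $C$, that satisfies
\begin{equation}
    \boxed{\msat(t,T)=n^2.}
    \label{eq:sharp}
\end{equation}
\end{theorem}

The two factors of $n$ in \eqref{eq:upper} come from the unit cube. Up to sign, the states in \eqref{eq:margins} lie on $n$ facets. Each facet has dimension $n-1$, so Helly's theorem selects $n$ delays for it.

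The idea behind \eqref{eq:sharp} is already visible for $n=2$. Consider the rows
\begin{equation}
    (1,\tfrac13),\qquad(1,-\tfrac13),\qquad(\tfrac13,1),\qquad(-\tfrac13,1).
\end{equation}
The first two readings average to $x_1$ and the last two to $x_2$, so the margin is at least $1$. Now take the first row itself as the state. The readings are $10/9$, $8/9$, $2/3$, and $0$, so without the first row the margin is at most $8/9$. The other rows behave in the same way. If the information curve travels from each row to the next by way of the origin, the intermediate times offer only attenuated copies of these rows, and four samples are needed. The gap between $8/9$ and $1$ leaves room to replace that curve by a polynomial.

Appendix~\ref{app:proof} carries out both arguments in every dimension.

\section{Discussion and conclusions}
\label{sec:discussion}

Both halves of Theorem~\ref{thm:main} can be proved by examining states on the boundary of the unit cube. Support functions, exposed faces, and barycentric representations are not needed. Nor does sharpness require the exact margin or the saturating times of the extremal system. The construction in \cite{baranowski} identifies these, and ours does not.

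In exchange, the argument is quantitative. For $n\ge2$ and $\eta=1/(27(n-1))$, it applies to every continuous information curve within uniform $\ell_1$ distance $\eta$ of one polygonal path. For all these curves, any schedule with fewer than $n^2$ samples increases the minimax error by a factor of at least $(1-\eta)/(1-2\eta)$.

The examples rely on a time-varying sensor. They do not address the question, raised in \cite{baranowski}, of the largest possible $\msat$ for time-invariant systems.

\appendix

\section{Proof of the sample bound}
\label{app:proof}

We use two textbook results. \emph{Helly's theorem} \cite{danzer}: a nonempty family of compact convex sets in a $d$-dimensional real affine space has a common point if every $d+1$ of its members, not necessarily distinct, have one. \emph{Weierstrass's theorem} \cite[Theorem~7.26]{rudin}: a continuous real function on a compact interval is a uniform limit of real polynomials.

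\subsection{The upper bound}

The values of $h$ span $\R^n$ and so contain a basis, which gives $\mobs=n$. A saturating schedule has margin $\mu_c>0$, so its rows span $\R^n$ and $\msat\ge n$.

Fix $j\in\{1,\ldots,n\}$ and let $F_j=\{x:\|x\|_\infty=x_j=1\}$, a cube of dimension $n-1$. By continuity and compactness, the maximum
\begin{equation}
    \rho_j:=\max_{\tau\in[0,T]^n}\ \min_{x\in F_j}\ \max_{1\le i\le n}|h(\tau_i)x|
\end{equation}
is attained by some schedule $\tau^{(j)}$. By the definition of $\rho_j$, any $n$ of the compact convex sets
\begin{equation}
    \{x\in F_j:|h(s)x|\le\rho_j\},\qquad s\in[0,T],
\end{equation}
have a common point. Helly's theorem gives a point in all of them, and hence $\mu_c\le\rho_j$.

Join $\tau^{(1)},\ldots,\tau^{(n)}$ into one schedule of length $n^2$. If $\|x\|_\infty=1$, then $x$ or $-x$ lies in some $F_j$, so $\max_i|h(\tau^{(j)}_i)x|\ge\rho_j\ge\mu_c$. The joined schedule is therefore saturating, which proves \eqref{eq:upper}.

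\subsection{Analytic sharpness}

Let $n\ge2$, $N=n^2$, and $\eta=1/(27(n-1))$. In each coordinate hyperplane $e_j^\perp$, take the vertices $w_{j1},\ldots,w_{jn}$ of a regular simplex inscribed in the unit sphere. They sum to zero and have pairwise inner products $-1/(n-1)$. List the vectors $e_j+w_{jk}/3$ as $v_1,\ldots,v_N$, and note that $\|v_a\|_\infty=1$. Every coordinate of a vector $x$ is the average of $n$ of the numbers $v_a^Tx$, so
\begin{equation}
    \max_a|v_a^Tx|\ge\|x\|_\infty.
    \label{eq:average}
\end{equation}
Two distinct $v_a$ with the same $j$ have inner product $1-\frac1{9(n-1)}=1-3\eta\ge\frac89$. For different $j$, the inner product has modulus at most $\frac13+\frac13+\frac19=\frac79$. Thus
\begin{equation}
    |v_b^Tv_a|\le1-3\eta\qquad(a\ne b).
    \label{eq:gram}
\end{equation}

Let $g:[0,T]\to\R^n$ trace the polygonal path $v_1,0,v_2,0,\ldots,0,v_N$. By Weierstrass's theorem there is a row $h$ of polynomials with
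\begin{equation}
    \|h(s)^T-g(s)\|_1\le\eta\qquad(0\le s\le T).
    \label{eq:close}
\end{equation}
It is the information curve of the system $A\equiv0$, $B\equiv0$, $C(s)=h(t-s)$. For $\|x\|_\infty=1$, the numbers $h(s)x$ and $g(s)^Tx$ differ by at most $\eta$. Since $g$ visits every $v_a$, inequality \eqref{eq:average} gives $\mu_c\ge1-\eta$. In particular, the system is observable.

Now let $\tau$ have fewer than $N$ delays. Write $g(\tau_i)=\lambda_iv_{b_i}$ with $0\le\lambda_i\le1$, and choose an index $a$ different from all the $b_i$. Testing with the state $x=v_a$ and using \eqref{eq:gram}, we get
\begin{equation}
    \mu(\tau)\le\max_i|h(\tau_i)v_a|\le(1-3\eta)+\eta<1-\eta\le\mu_c.
\end{equation}
Hence $\msat\ge n^2$, and \eqref{eq:upper} gives equality. This completes the proof of Theorem~\ref{thm:main}.\qed

\paragraph{Remark (a closed formula).}
An explicit analytic curve can replace the appeal to Weierstrass's theorem:
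\begin{equation}
    h(s)=\sum_{a=1}^{N}e^{-\kappa(Ns/T-a)^2}\,v_a^T,
    \qquad \kappa=4\log(27n^4).
\end{equation}
Let $g(s)^T$ be a term of this sum whose index is nearest to $Ns/T$. Each other term has $\ell_1$ norm at most $ne^{-\kappa/4}$, so \eqref{eq:close} holds because $n^3e^{-\kappa/4}=1/(27n)<\eta$. This $g$ visits every $v_a$, and all its values have the form $\lambda v_b$ with $0\le\lambda\le1$. The argument after \eqref{eq:close} uses nothing else about $g$.

\end{document}
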